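# Contrastive Learning Against an Arbitrary Background

Claude

*Autonomous unpublished manuscript*

## Abstract

A collection of documents is often interesting only for how it differs from a reference collection. Zou, Hsu, Parkes and Adams proposed to learn the topics specific to a foreground corpus without accurately modeling the background. Their guarantee still requires the background to be a topic model, with all topics of both corpora linearly independent. We remove the background model altogether. The background may be any distribution on word sequences, and the foreground may contain any bounded reweighting of it. If each specific topic has a little randomness of its own, as in smoothed analysis, we recover the specific topics, and only those, in polynomial time from documents of logarithmic length. The topics may outnumber the words and may account for a polynomially small share of the foreground. We prove that the document length is optimal in this regime. If the shared content may depend on the topics' randomness, no statistical query algorithm is polynomial. The method also separates foreground-specific hidden Markov models from an arbitrary background process.

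## 1 Introduction

Spectral methods learn a latent variable model by decomposing its moments [2]. Their guarantees usually ask that the model describe all of the data, although an analyst may want a model for only a small part. A few rare subjects in an archive may be well described by topics, while the rest has syntax, boilerplate and an unlimited range of themes. A few families of genomic sequences may follow simple hidden Markov models (HMMs), while the rest of the genome does not.

Zou et al. [1] introduced *contrastive learning* for such settings. Alongside the *foreground* data one observes *background* data, which exhibit the structure that is not of interest. Their method subtracts background moments from foreground moments and decomposes the signed difference. It tolerates some error in the background moments, but its analysis still needs a linearly independent decomposition of the whole difference. Every background topic therefore counts against the vocabulary size, and a background that is not a topic model is not covered. This leaves a basic question open: *can the contrast be learned efficiently when the background cannot be learned at all?*

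We show that it can. All modeling assumptions are placed on the topics to be learned.

**Our contributions.** We give a polynomial-time algorithm that recovers smoothed foreground-specific topics against an arbitrary background (Theorem 1). When the parameters are polynomial in the vocabulary size, it needs logarithmically many words per document, and a constant number of words already gives a polynomial list containing the topics (Theorem 2). We prove matching lower bounds on both lengths (Theorem 3). The algorithm has two main ingredients. First, it uses the background to *mask* entries of the foreground moments. Second, it extracts individual components from the masked moments without decomposing the remainder.

## 2 Contrastive learning without a background model

A document is a sequence of $L$ words from the vocabulary $[D]$. A topic is a probability vector $\mu\in\mathbb R^D$, and its documents have law $\mu^{\otimes L}$. Background documents have an arbitrary law $P^{\mathsf b}$ on $[D]^L$. Foreground documents have law

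$$P^{\mathsf f}=\sum_{j=1}^k w_j\,\mu_j^{\otimes L}+Q,\qquad w_j\ge w,\qquad 0\le Q\le\gamma P^{\mathsf b}. \tag{1}$$

Here $\gamma\ge1$, and the last inequality is pointwise. We call $Q$ the *shared part*. The inequality is the only link between the corpora. The topic model of [1] satisfies it whenever $\gamma$ bounds the foreground-to-background weight ratios of the shared topics.

We assume that $P^{\mathsf b}$, $Q$, $k$ and the weights are fixed first. Then independent pairs $(g_1,\mu_1),\dots,(g_k,\mu_k)$ are drawn. Each $g_j\in[-1,1]^D$ has independent mean-zero coordinates, and $\mu_j$ may depend on $g_j$ in any way.

**Definition 1.** The vector $g$ is a *$(\rho,s)$-signature* of $\mu$ if

$$\langle g,\mu\rangle\ge\rho\qquad\text{and}\qquad |g(i)|\,\mu(i)\le 1/s\ \text{ for all } i.$$

Let $\mathcal S$ be the event that $g_j$ is a $(\rho,s)$-signature of $\mu_j$ for every $j$. The learner knows neither the signatures nor their distributions.

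**Example (smoothed topics).** Let $\bar\mu$ be any topic with mass at least $\beta$ on the set $J=\{i:\bar\mu(i)\le 1/(3s)\}$. Put $\mu(i)\propto\bar\mu(i)(1+\sigma\xi_i)$, with independent uniform signs $\xi_i$ and $0<\sigma\le1/2$. The normalizer lies in $[1/2,3/2]$. By Hoeffding's inequality, $g=\xi 1_J$ is a $(\sigma\beta/3,s)$-signature except with probability $\exp(-3\sigma^2\beta^2s/8)$. The unknown base topics may have heavy stop words, and may coincide with one another or with background topics.

Throughout, we fix $\alpha\in(0,1)$, let $\varepsilon\in(0,1/2]$, and set

$$s=D^\alpha,\qquad \Lambda=\frac{D\gamma}{w\varepsilon}.$$

Constants depend only on $\alpha$. We assume that $D$ is sufficiently large and that $\max\{1/\rho,\log\Lambda\}\le D^c$ for a sufficiently small constant $c>0$. The learner is given $s,\rho,w,\gamma,\varepsilon$, but not $k$. As usual for spectral methods, we count arithmetic operations and treat symmetric eigendecomposition as exact.

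**Theorem 1 (Learning the contrast).** *There is a constant $C$ such that, if $L\ge C\rho^{-2}\log\Lambda$, then Algorithm 1 uses $\Lambda^{O(1)}$ documents and operations and has the following guarantee. With probability at least $\Pr(\mathcal S)-\varepsilon$, it returns exactly $k$ pairs which, after relabeling, satisfy*

$$\|\hat\mu_j-\mu_j\|_1\le\varepsilon,\qquad |\hat w_j-w_j|\le\varepsilon w_j .$$

*On the same event, it correctly labels each of $\lceil\Lambda^4\rceil$ fresh foreground documents, either with its specific topic or as shared.*

**Theorem 2 (Candidates from short documents).** *There is a constant $C$ such that, if $L\ge C\log\Lambda/\log D$, then $\Lambda^{O(1)}$ documents and operations suffice to compute a list of topics with the following guarantee. With probability at least $\Pr(\mathcal S)-\varepsilon$, every $\mu_j$ is within $\ell_1$ distance $\varepsilon$ of a member of the list.*

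No measure of background complexity appears in these bounds, and their exponents do not depend on $\rho$.

The closest earlier work is [1]. Later contrastive methods assume independent additive components [3], compare covariances [4], or fit a joint low-rank model [5]. Semi-supervised novelty detection [6] allows a nonparametric background, but gives no polynomial-time method for finding topics.

Smoothed tensor decomposition [7–9] allows more components than dimensions, provided the whole tensor has low rank up to a small error. Tensor PCA can tolerate large oblivious noise with independent symmetric entries [10], whereas the entries of $Q$ are arbitrary. Implicit moment methods [11, 12] take time polynomial in the total number of components.

One could also treat $Q$ as adversarial contamination. Learning from untrusted batches [13] needs a majority of good documents. List-decodable learning [14] does not, but in the analogous Gaussian problem, optimal accuracy meets a quasi-polynomial statistical query lower bound [15]. To our knowledge, Theorem 1 is the first polynomial-time guarantee for contrastive topic modeling under the domination condition (1) with an unrestricted background.

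## 3 Contrastive topic modeling

The algorithm first computes candidate topics from moments. It then uses the candidates to separate specific documents from shared ones.

### 3.1 Masked moments

Set

$$m=\Big\lceil\frac{500\log(4\Lambda)}{\log s}\Big\rceil,\qquad W=s^{m/500}.$$

Then $W\ge4\Lambda$, and both $W$ and $D^m$ are $\Lambda^{O(1)}$.

Write the first $2m+1$ words of a document as $(x,x',i)$, where $x,x'\in[D]^m$. We symmetrize all laws under the exchange of $x$ and $x'$, which preserves (1). Omitting an argument means summing over it. Let $\hat P^{\mathsf f}$ and $\hat P^{\mathsf b}$ be the symmetrized empirical laws, and define

$$B(x,x')=\gamma\big(\hat P^{\mathsf b}(x,x')+D^{-2m}\big),\qquad R(x)=\hat P^{\mathsf f}(x)+D^{-m}+B(x).$$

Contracting the first block with $g_j^{\otimes m}$ should retain topic $j$ and cancel everything independent of $g_j$. There are two obstacles. If one block of a background document nearly determines the other, there is no cancellation. Also, the remaining moments can have an enormous norm. We address both with two masks:

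$$\begin{aligned}
S_1&=\big\{(x,x'): B(x,x')\le W^{200}B(x)B(x'),\ \ B(x,x')\le W^{-250}\min(B(x),B(x'))\big\},\\
S_2&=\big\{(x,x'): W^{200}B(x)B(x')<B(x,x')\le W^{40}R(x)R(x')\big\}.
\end{aligned}$$

On $S_1$ the shared part is diffuse enough to cancel. On $S_2$ it has almost no mass. Each specific topic turns out to remain visible through at least one mask. For $a\in\{1,2\}$, define the symmetric matrices

$$T^{(a)}_i(x,x')=\frac{1_{S_a}(x,x')\,\hat P^{\mathsf f}(x,x',i)}{\sqrt{R(x)R(x')}}\quad(i\in[D]),\qquad T^{(a)}_0=\sum_{i=1}^D T^{(a)}_i. \tag{2}$$

**Definition 2.** A vector $\mu\in\mathbb R^D$ is a *$(\kappa,\delta)$-eigenvalue* of symmetric matrices $T_0,\dots,T_D$ if some $\phi$ with $\|\phi\|_2\le1$ satisfies

$$|\phi^\top T_0\phi|\ge\kappa,\qquad \|T_i\phi-\mu(i)T_0\phi\|_2\le\delta\quad\text{for all } i\in[D].$$

The following proposition is proved in Appendix A.

**Proposition 1.** *Let $\kappa=W^{-4}$, $(H_1,\delta_1)=(W^{101},W^{-118})$ and $(H_2,\delta_2)=(W,W^{-18})$. With $\Lambda^{O(1)}$ documents, the following holds with probability at least $\Pr(\mathcal S)-\varepsilon$. For both $a$ we have $\|T_0^{(a)}\|_F\le H_a$, and each $\mu_j$ is a $(\kappa,\delta_a)$-eigenvalue of $T^{(a)}_0,\dots,T^{(a)}_D$ for some $a$.*

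Section 5 shows how to approximate all such eigenvalues to $\ell_\infty$ error $104D^2H_a\delta_a/\kappa^2\le W^{-6}$. We do this for both masks and replace each output by a nearest probability vector in $\ell_1$. The resulting $\ell_1$ error is at most $2DW^{-6}\le\varepsilon$. This gives Theorem 2.

### 3.2 From candidates to topics

The list may contain shared topics and artifacts. To remove them, let $n=\lceil C\rho^{-2}\log\Lambda\rceil$. For a document $y$ and $u\in[-1,1]^D$, put

$$\operatorname{score}_u(y)=\frac1n\sum_{i\in\{y_1,\dots,y_n\}}u(i).$$

Each distinct word is counted once, so repetition in the background does no harm. A signature gives high scores to documents of its topic and low scores to background documents. Once the topic is approximately known, a vector with these properties can be found by linear programming.

**Algorithm 1** Contrastive topic estimator for an arbitrary background

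1. Compute the list $\mathcal L$ of Theorem 2, with $\varepsilon_0=\Lambda^{-8}$ in place of $\varepsilon$.
2. Draw $N_{\mathsf b}=\Lambda^{O(1)}$ fresh background documents. For each $\nu\in\mathcal L$, keep one $u\in[-1,1]^D$, if any exists, such that:
   - $\langle u,\nu\rangle\ge0.9\rho$;
   - $|u(i)|\nu(i)\le2/s$ for all $i$;
   - $\operatorname{score}_u\le\rho/4$ on all these background documents.
3. Draw $N=\lceil\Lambda^4\rceil$ fresh foreground documents. Flag those with $\operatorname{score}_u>\rho/4$ for some kept $u$. Label the rest as shared.
4. Assign to each flagged document a member of $\mathcal L$ that maximizes the likelihood of its first $n$ words. Link two documents if their assigned candidates are within $\ell_1$ distance $\rho/4$.
5. For each connected group, return the empirical law of its documents' first words, and its size divided by $N$.

Appendix C analyzes these steps and proves Theorem 1.

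### 3.3 Optimality

The lower bounds already hold for one specific topic and a known uniform background. Let $\rho\le1/9$, and let $\mu(i)\propto1+3\rho\xi_i$ as in the smoothed example. Say that a vector *finds* $\mu$ if it is within $\ell_1$ distance $\rho/2$ of $\mu$.

**Theorem 3.** *Let $k=1$, $w_1=w\le1/10$ and $\gamma=3$, and let $P^{\mathsf b}$ be uniform.*

*(a) For each $K\ge1$ there is $c_K>0$ with the following property. If $L\le c_K\rho^{-2}\log(1/w)$, every estimator using at most $w^{-K}$ documents finds $\mu$ with probability below $2/3$, for some fixed $Q$.*

*(b) Suppose $w(2D)^L\le1/10$. For every rule that maps $P^{\mathsf f}$ to a list of size $\exp(o(\rho^2D))$, there is a fixed $Q$ for which the list contains a vector that finds $\mu$ with probability below $1/2$.*

*(c) Suppose $Q$ may depend on $\mu$. Let $2\le L\le D^{1/8}$, and let $r\in[L]$ satisfy $wL^r\le1$. For a suitable choice of $Q$, every algorithm making at most $D^{r/32}$ statistical queries of tolerance $D^{-r/32}$ finds $\mu$ with probability $o(1)$.*

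A statistical query asks for the mean of a function into $[-1,1]$, and the answer may be adversarial within the tolerance. The proof is in Appendix D.

When $\Lambda$ is polynomial in $1/w$, parts (a) and (b) match the lengths in Theorems 1 and 2 up to constant factors. Part (c), with $w=1/D$ and polylogarithmic $L\ge\log D$, gives a lower bound of $D^{\Omega(\log D/\log\log D)}$. In this model of computation, the independence assumption cannot simply be dropped.

## 4 Contrastive hidden Markov models

In the HMM setting of [1], the shared part is an exact multiple of a background HMM. We can allow any background process.

**Corollary 1.** *In (1), replace $\mu_j^{\otimes L}$ by the law of a stationary HMM with single-symbol marginal $\mu_j$, whose hidden chain has mixing time at most a known $t_{\rm mix}$. Assume that the pairs formed by $g_j$ and the $j$-th HMM are independent. If $L\ge Ct_{\rm mix}\rho^{-2}\log^2\Lambda$ for a large enough constant $C$, the conclusions of Theorem 1 hold with probability at least $\Pr(\mathcal S)-2\varepsilon$.*

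*Proof.* Keep $n$ positions spaced $rt_{\rm mix}$ apart. Taking this marginal preserves $Q\le\gamma P^{\mathsf b}$. After $rt_{\rm mix}$ steps from any state, a hidden chain is within total variation $2^{-r}$ of stationarity. The retained symbols of the $j$-th HMM are therefore within $n2^{-r}$ of $\mu_j^{\otimes n}$. For a suitable $r=O(\log\Lambda)$, all $\Lambda^{O(1)}$ sequences and their labels can be coupled to a sample from (1), except with probability $\varepsilon$. Apply Theorem 1. ∎

The labels apply to the full sequences. Any algorithm for a single HMM, such as [16], can then be run on each group under its usual assumptions. Decreasing $\varepsilon$ supplies as many labeled sequences as it needs.

## 5 Partial diagonalization of indefinite moments

We now describe how to find the eigenvalues of Definition 2. The matrix $T_0$ may be indefinite and singular, and the family need not be simultaneously diagonalizable. Inverting $T_0$ would give a nonsymmetric eigenproblem with uncontrolled conditioning.

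Instead, we use a convex program to find an inner product in which the problem becomes symmetric. A log-determinant objective prevents this inner product from vanishing on any desired eigenvector.

**Algorithm 2** Partial diagonalization

*Input:* symmetric $d\times d$ matrices $T_0,\dots,T_D$, and parameters $H,\kappa,\delta$. Set $\sqrt t=\kappa^2/(13H)$, $\eta=2\delta/\sqrt t$ and $h=2D\eta$.

1. Consider matrices $\Psi,Z_1,\dots,Z_D$ with $d$ columns and a common number of rows, and put $Z_0=\Psi T_0$. Maximize $\log\det(I+Z_0^\top Z_0/t)$, to additive error $1$, subject to
$$\|\Psi\|_F\le1,\qquad\|Z_i-\Psi T_i\|_F\le\delta,\qquad Z_0^\top Z_i=Z_i^\top Z_0\qquad(i\in[D]).$$
2. On the range of $Z_0$, form the symmetric operators $X_i=(Z_0^\dagger)^\top Z_0^\top Z_iZ_0^\dagger$, where $\dagger$ denotes the pseudoinverse. Let $\Pi_i(J)$ be the spectral projector of $X_i$ on an interval $J$.
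3. For each $q\in\{0,\dots,D\}$, cut $\mathbb R$ into half-open intervals at the grid $2h(q+(D+1)\mathbb Z)$. Grow sequences of these intervals one term at a time, retaining $(J_1,\dots,J_l)$ only if $\|\Pi_l(J_l)\cdots\Pi_1(J_1)\|_F\ge1/2$.
4. For each retained sequence of length $D$, output its vector of midpoints.

**Proposition 2.** *Suppose $\|T_0\|_F\le H$, $0<\kappa\le H$ and $\delta>0$. Algorithm 2 runs in polynomial time and returns at most $4d(D+1)$ vectors. Every $(\kappa,\delta)$-eigenvalue is within $\ell_\infty$ distance $104D^2H\delta/\kappa^2$ of one of them.*

The proof is in Appendix B. The error involves no spectral gap, no least singular value, and no power of $d$. The last point is essential, since $d=D^m$ in our application.

Several ideas here have precedents. Spreading a relaxation over all solutions is used in list-decodable regression [17, 18]. Our log-determinant estimate adapts the Kiefer–Wolfowitz argument [19]. Step 2 resembles the extraction of points from moment matrices [20], and step 3 uses the principle of gentle measurement [21].

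## 6 Discussion

Efficient contrastive learning needs no model of the background. It is enough that the background dominates the shared content and that each specific topic has an independent signature. The background sample is used only to mask moments and to constrain linear tests.

The results have limits. The exponents and the required vocabulary size are very large, so they establish tractability and do not yet give a practical method. When the assumptions of [1] hold, that method needs only three words per document and no randomness in the topics. We also do not cover documents that blend a specific topic with an arbitrary background topic, an extension of the alternative model in [1, Appendix E]. Many word distributions then share one signature, and one would need to extract invariant subspaces in place of eigenvectors.

## References

[1] J. Zou, D. Hsu, D. Parkes, and R. Adams. Contrastive learning using spectral methods. *NIPS*, 2013.

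[2] A. Anandkumar, R. Ge, D. Hsu, S. Kakade, and M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 15, 2014.

[3] R. Ge and J. Zou. Rich component analysis. *ICML*, 2016.

[4] A. Abid, M. Zhang, V. Bagaria, and J. Zou. Exploring patterns enriched in a dataset with contrastive principal component analysis. *Nature Communications*, 9, 2018.

[5] Y. Li, A. Y. Yang, and Y. Li. Disentangling shared and target-enriched topics via background-contrastive non-negative matrix factorization. arXiv:2602.22387, 2026.

[6] G. Blanchard, G. Lee, and C. Scott. Semi-supervised novelty detection. *JMLR*, 11, 2010.

[7] A. Bhaskara, M. Charikar, A. Moitra, and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. *STOC*, 2014.

[8] T. Ma, J. Shi, and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.

[9] A. Bhaskara, A. Chen, A. Perreault, and A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. *FOCS*, 2019.

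[10] T. d'Orsi, R. Nasser, G. Novikov, and D. Steurer. Higher degree sum-of-squares relaxations robust against oblivious outliers. *SODA*, 2023.

[11] A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.

[12] I. Diakonikolas and D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. *FOCS*, 2025.

[13] A. Jain and A. Orlitsky. Optimal robust learning of discrete distributions from batches. *ICML*, 2020.

[14] M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. *STOC*, 2017.

[15] I. Diakonikolas, D. Kane, and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*, 2018.

[16] D. Hsu, S. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *JCSS*, 78(5), 2012.

[17] S. Karmalkar, A. Klivans, and P. Kothari. List-decodable linear regression. *NeurIPS*, 2019.

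[18] P. Raghavendra and M. Yau. List decodable learning via sum of squares. *SODA*, 2020.

[19] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian J. Math.*, 12, 1960.

[20] D. Henrion and J.-B. Lasserre. Detecting global optimality and extracting solutions in GloptiPoly. In *Positive Polynomials in Control*, 2005.

[21] A. Winter. Coding theorem and strong converse for quantum channels. *IEEE Trans. Inform. Theory*, 45(7), 1999.

[22] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 36(4), 1989.

## A Proof of Proposition 1

Put $\theta=W^{-250}=s^{-m/2}$. We have $W\ge4\max\{D,\gamma,1/w,1/\varepsilon\}$ and $k\le W$. For small $c$ and large $D$, we also have $(2m/\rho)^{2m}\le W$. We never condition on $\mathcal S$. We bound the probabilities of bad events and then work on $\mathcal S$ outside them.

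**Sampling.** An empirical law on $D^{2m+1}$ points, formed from $N'$ samples, has expected $\ell_1$ error at most $(D^{2m+1}/N')^{1/2}$. Hence $\Lambda^{O(1)}$ samples make both errors at most $D^{-2m}W^{-120}$, except with probability $W^{-2}$. Then

$$Q(x,x')\le B(x,x'),\qquad P^{\mathsf f}(x)+B(x)\le R(x),\qquad \sum_xB(x)\le\sum_xR(x)\le W .$$

Write $\|F\|_R^2=\sum_{x,x'}F(x,x')^2/(R(x)R(x'))$. Let the index $i=0$ denote summation over the last word, so that $\mu_l(0)=1$. Since $R\ge D^{-m}$, every slice of $\hat P^{\mathsf f}-P^{\mathsf f}$, including slice $0$, has $\|\cdot\|_R$ norm at most $W^{-120}$.

**Norm bounds.** Let $p_l=\mu_l^{\otimes m}$, and let

$$G(x,x',i)=\sum_lw_l\,p_l(x)p_l(x')\mu_l(i)$$

be the specific part of $P^{\mathsf f}$. It suffices to bound slice $0$ of $G$ and $Q$, since it dominates the other slices entrywise.

From $p_l\le WR$ we get $G(x,x')\le WR(x)R(x')$. On $S_1$ we have $Q(x,x')\le W^{200}R(x)R(x')$. Both measures have mass at most one, so

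$$\|G\|_R^2\le W,\qquad\|1_{S_1}Q\|_R^2\le W^{200}. \tag{3}$$

For $(x,x')\in S_2$, one of $R(x)/B(x)$ and $R(x')/B(x')$ exceeds $W^{80}$. The blocks with such a ratio have total $B$-mass at most $W^{-79}$. Thus $B(S_2)\le2W^{-79}$, and

$$\|1_{S_2}Q\|_R^2\le W^{40}B(S_2)\le2W^{-39}. \tag{4}$$

Together with the sampling bound, (3) and (4) give $\|T_0^{(a)}\|_F\le H_a$.

**Removing dependence on the foreground.** Let

$$O_1=S_1,\qquad O_2=\{(x,x'):B(x,x')>W^{200}B(x)B(x')\}.$$

These sets are disjoint and depend only on the background sample. On $O_2\setminus S_2$ we have $R(x)R(x')<W^{-40}B(x,x')$. Therefore

$$\|1_{O_2\setminus S_2}G\|_R^2\le W^2\sum_{O_2\setminus S_2}R(x)R(x')\le W^{-37}. \tag{5}$$

Define $F^{(1)}=1_{O_1}(G+Q)$ and $F^{(2)}=1_{O_2}G$. By (4), (5) and the sampling bound, for every $i\ge0$,

$$\Big\|T_i^{(a)}-\Big[\frac{F^{(a)}(x,x',i)}{\sqrt{R(x)R(x')}}\Big]_{x,x'}\Big\|_F\le\begin{cases}W^{-120},&a=1,\\2W^{-37/2},&a=2.\end{cases} \tag{6}$$

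**The test vector.** Fix $j$, and let $G_{-j}(x)=\sum_{l\ne j}w_lp_l(x)$. For the analysis only, place each word independently and uniformly in one of $m$ classes $I_1,\dots,I_m$. A similar splitting of coordinates is used in [7]. Set

$$f(x)=1\{G_{-j}(x)\le\theta\}\prod_{b=1}^m g_j(x_b)1\{x_b\in I_b\},\qquad\phi(x)=f(x)\sqrt{R(x)/W}.$$

Then $|f|\le1$ and $\|\phi\|_2\le1$.

**The signal survives.** On $\mathcal S$ we have $\sum_i(g_j(i)\mu_j(i))^2\le1/s$. By Hoeffding's inequality over the partition,

$$\sum_{i\in I_b}g_j(i)\mu_j(i)\ge\frac{\rho}{2m}$$

for all $j$ and $b$, except with probability $km\exp(-\rho^2s/(2m^2))\le W^{-2}$.

Put $v(x)=f(x)p_j(x)$. Then $\|v\|_1\le1$ and $\|v\|_\infty\le s^{-m}=\theta^2$. At most $1/\theta$ blocks have $G_{-j}(x)>\theta$, so

$$\sum_xv(x)\ge\Big(\frac{\rho}{2m}\Big)^m-\theta\ge W^{-1/2}-\theta .$$

Every pair outside $O_1\cup O_2$ satisfies $B(x,x')>\theta B(x)$ or $B(x,x')>\theta B(x')$. For each $x$, at most $1/\theta$ blocks $x'$ satisfy the first inequality, and symmetrically for the second. These pairs therefore contribute at most $2\theta$ to $\sum|v(x)v(x')|$. Since $(W^{-1/2}-\theta)^2-2\theta\ge1/(2W)$, some $a\in\{1,2\}$ satisfies

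$$\sum_{(x,x')\in O_a}v(x)v(x')\ge\frac1{4W}. \tag{7}$$

**The remainder cancels.** For either value of $a$, define

$$E(x,x',i)=F^{(a)}(x,x',i)-1_{O_a}(x,x')\,w_jp_j(x)p_j(x')\mu_j(i),\qquad R_0=B+G_{-j}\le R.$$

The array $E$ is nonnegative. Both $E$ and $R_0$ depend only on the background sample and the other topics. We have $\sum_xE(x,x',i)\le R_0(x')$. If $G_{-j}(x)\le\theta$, we also have

$$E(x,x',i)\le\theta B(x')+\theta\max_{l\ne j}p_l(x')\le\theta WR_0(x').$$

The first term uses the definition of $S_1$ when $a=1$, and is unnecessary when $a=2$.

Condition on an accurate background sample, the other topics and the partition. For $x\ne\tilde x$ we have $\mathbb E[f(x)f(\tilde x)]=0$. Indeed, unless an indicator vanishes, some coordinate of $g_j$ occurs exactly once in this product. Hence $e_i(x')=\sum_xf(x)E(x,x',i)$ satisfies

$$\mathbb E\,e_i(x')^2\le\theta WR_0(x')^2,\qquad\mathbb E\sum_{x'}\frac{e_i(x')^2}{R_0(x')}\le\theta W^2 .$$

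By Markov's inequality, the last sum is at most $W^{-240}$ except with probability $W^{-8}$. There are at most $W^2$ triples $(j,a,i)$, so this holds for all of them except with probability $W^{-6}$.

**Conclusion.** Choose $a$ as in (7), and let

$$Y(x,x')=\frac{1_{O_a}(x,x')\,w_jp_j(x)p_j(x')}{\sqrt{R(x)R(x')}} .$$

By (7), $\phi^\top Y\phi\ge1/(4W^3)$. The contribution of $E$ to $T_i^{(a)}\phi$ is $e_i/\sqrt{WR}$, whose norm is at most $W^{-120}$. With (6), this gives

$$\|T_i^{(a)}\phi-\mu_j(i)Y\phi\|_2\le\delta_a/2\qquad(0\le i\le D).$$

Since $0\le\mu_j(i)\le1$, it follows that $\|T_i^{(a)}\phi-\mu_j(i)T_0^{(a)}\phi\|_2\le\delta_a$. Also $\phi^\top T_0^{(a)}\phi\ge1/(4W^3)-\delta_a/2\ge W^{-4}$. The total failure probability is at most $3W^{-2}\le\varepsilon$. ∎

## B Partial diagonalization

We prove Proposition 2.

**Solving the program.** The constraints are linear in the Gram matrix of the columns of $[\Psi,Z_1,\dots,Z_D]$, and the objective is concave in that matrix. The feasible set is bounded. A small multiple of the identity satisfies the equalities and strictly satisfies the inequalities. The ellipsoid method therefore reaches additive error $1$ in time polynomial in $d$, $D$ and the logarithms of the numerical parameters. Factoring the Gram matrix gives $\Psi$ and the $Z_i$.

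Fix a $(\kappa,\delta)$-eigenvalue $\mu$ with witness $\phi$. Put $b=T_0\phi$, and let $M=Z_0^\top Z_0$ for the computed solution.

**The witness is retained.** The singular values $\sigma_l$ of $Z_0=\Psi T_0$ sum to at most $\|\Psi\|_F\|T_0\|_F\le H$. Hence

$$\sum_l\frac{\sigma_l^2}{\sigma_l^2+t}\le r:=\frac{H}{2\sqrt t}=\frac{13H^2}{2\kappa^2}.$$

The one-row matrices $\Psi'=\phi^\top$ and $Z_i'=\mu(i)b^\top$ are feasible, with $Z_0'=b^\top$. Mix their Gram matrix into the solution with weight $\lambda=1/(2r)\le1/2$. This replaces $M$ by $(1-\lambda)M+\lambda bb^\top$.

Let $K=b^\top(tI+M)^{-1}b$. By the matrix determinant lemma, the objective changes by at least

$$\sum_l\log\Big(1-\frac{\lambda\sigma_l^2}{\sigma_l^2+t}\Big)+\log(1+\lambda K)\ \ge\ -1+\log(1+\lambda K).$$

The change is at most $1$, so $K\le2(e^2-1)r\le13r$. By Cauchy–Schwarz,

$$\kappa^2\le\langle\phi,b\rangle^2\le K\,\phi^\top(tI+M)\phi\le13r\,\big(t+\|Z_0\phi\|_2^2\big).$$

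Since $\kappa^2/(13r)=2t$, we obtain $\|Z_0\phi\|_2\ge\sqrt t$.

**The witness gives a common approximate eigenvector.** We have

$$Z_i\phi-\mu(i)Z_0\phi=(Z_i-\Psi T_i)\phi+\Psi\big(T_i-\mu(i)T_0\big)\phi,$$

which has norm at most $2\delta$. The symmetry constraint gives

$$X_iZ_0\phi=(Z_0^\dagger)^\top Z_i^\top Z_0Z_0^\dagger Z_0\phi=(Z_0^\dagger)^\top Z_0^\top Z_i\phi .$$

This is the orthogonal projection of $Z_i\phi$ onto the range of $Z_0$. Thus the unit vector $y=Z_0\phi/\|Z_0\phi\|_2$ satisfies $\|X_iy-\mu(i)y\|_2\le\eta$ for every $i$.

**The search finds it.** Each $\mu(i)$ is at distance less than $h$ from at most one of the $D+1$ grids. Some grid is therefore at distance at least $h$ from every coordinate of $\mu$. Let $J_i$ be its interval containing $\mu(i)$. By the spectral theorem,

$$\|y-\Pi_i(J_i)y\|_2\le\eta/h=1/(2D).$$

Telescoping gives $\|y-\Pi_l(J_l)\cdots\Pi_1(J_1)y\|_2\le1/2$ for all $l\le D$. Hence this sequence is retained. Its midpoints differ from the coordinates of $\mu$ by at most

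$$h(D+1)\le4D^2\eta=104D^2H\delta/\kappa^2 .$$

For a fixed grid and length $l$, the squared Frobenius norms of all the projector products sum to $\operatorname{rank}Z_0\le d$. So at most $4d$ sequences survive each level. Each has at most $d$ extensions with a nonzero projector. This bounds both the time and the output size. ∎

## C Proof of Theorem 1

Replacing $\varepsilon$ by $\varepsilon_0$ replaces $\Lambda$ by at most $\Lambda^9$. After decreasing $c$, Theorem 2 gives $|\mathcal L|\le\Lambda^{C_0}$. On $\mathcal S$, except with probability $\varepsilon_0$, it also gives candidates $\nu_j\in\mathcal L$ with $\|\nu_j-\mu_j\|_1\le\varepsilon_0$.

We choose $N_{\mathsf b}$ first, then $C$, and finally $c$ and the lower bound on $D$. We may then assume $n\le\rho s/60$ and $\varepsilon_0\le\min\{\rho/100,1/s\}$. With these choices, each step below fails with probability $O(\Lambda^{-2})$.

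**No shared document is flagged.** We use the following form of the net theorem [22]. For a class of VC dimension $d'$, a sample of size $O(\beta^{-1}(d'\log(1/\beta)+\log(1/p)))$ meets every set in the class of probability at least $\beta$, with probability at least $1-p$.

The sets $\{\operatorname{score}_u>\rho/4\}$ are halfspaces in the word-presence vector, so their VC dimension is at most $D+1$. Take $\beta=(\gamma N\Lambda^{C_0+2})^{-1}$ and $p=\Lambda^{-2}$. This fixes $N_{\mathsf b}=\Lambda^{O(1)}$, independently of $C$. Every kept $u$ then flags a set of background probability at most $\beta$. By (1), the probability that any of the $N$ foreground documents is both shared and flagged is at most $N\gamma|\mathcal L|\beta\le\Lambda^{-2}$.

**The program for $\nu_j$ is feasible.** The vector $g_j$ satisfies $\langle g_j,\nu_j\rangle\ge0.9\rho$ and $|g_j(i)|\nu_j(i)\le2/s$. A background document $y$ is independent of $g_j$. Given $y$, the quantity $n\operatorname{score}_{g_j}(y)$ is a sum of at most $n$ independent mean-zero variables in $[-1,1]$. The score therefore exceeds $\rho/4$ with probability at most $e^{-n\rho^2/32}$. Take a union bound over the $kN_{\mathsf b}$ pairs.

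**Every specific document is flagged.** Let $u$ be the vector kept for $\nu_j$. Then $\langle u,\mu_j\rangle\ge0.8\rho$ and $|u(i)|\mu_j(i)\le3/s$. Reveal a fresh document of topic $j$ one word at a time. The increment $u(y_l)1\{y_l\text{ is new}\}$ lies in $[-1,1]$, and its conditional mean is at least $0.8\rho-3n/s\ge3\rho/4$. By the Azuma–Hoeffding inequality, the score is at most $\rho/4$ with probability at most $e^{-n\rho^2/8}$. Take a union bound over the $N$ documents.

**Specific topics are separated.** For $l\ne j$, let $u(i)=g_j(i)1\{\mu_l(i)\le s^{-1/2}\}$. At most $\sqrt s$ coordinates are removed, so $\langle u,\mu_j\rangle\ge\rho-s^{-1/2}\ge3\rho/4$. Given $\mu_l$, Hoeffding's inequality shows that $\langle u,\mu_l\rangle\le\rho/4$ except with probability $e^{-\rho^2\sqrt s/32}$. A union bound gives $\|\mu_j-\mu_l\|_1\ge\rho/2$ for all $j\ne l$.

**The groups are correct.** For $y\sim\nu_j^{\otimes n}$ and any topic $\nu$,

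$$\Pr\big[\nu^{\otimes n}(y)\ge\nu_j^{\otimes n}(y)\big]\le\Big(\sum_i\sqrt{\nu(i)\nu_j(i)}\Big)^n\le e^{-n\|\nu-\nu_j\|_1^2/8}.$$

Sampling from $\mu_j^{\otimes n}$ instead changes the probability of any event by at most $n\varepsilon_0$. Thus, for all $j$, every document of topic $j$ is assigned a candidate within $\rho/20$ of $\nu_j$, except with probability

$$N\big(|\mathcal L|e^{-n\rho^2/3200}+n\varepsilon_0\big).$$

Candidates assigned to documents of the same topic are then within $\rho/10$. Those assigned to different topics are at distance at least $\rho/2-2\varepsilon_0-\rho/10>\rho/4$. The groups are exactly the true classes.

**The estimates are accurate.** It remains to analyze the estimates formed from the true classes. Let $N_j$ be the size of class $j$. By Chebyshev's inequality, $|N_j/N-w_j|\le w\varepsilon/2$ for all $j$, except with probability $4/(Nw^2\varepsilon^2)$. In particular, $N_j\ge wN/2$, so no class is empty.

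Given the labels, $\mathbb E\|\hat\mu_j-\mu_j\|_1^2\le D/N_j$. By Markov's inequality and $k\le1/w$, all topic errors are at most $\varepsilon$, except with probability $2D/(Nw^2\varepsilon^2)$.

The failure probabilities sum to $O(\Lambda^{-2})\le\varepsilon$, and every step takes $\Lambda^{O(1)}$ operations. ∎

## D Lower bounds

We prove Theorem 3. Let $\mathsf U$ be uniform on $[D]^L$. Put $\sigma=3\rho$, and let $\bar\xi$ be the average of the signs. The function

$$h=D\mu-1=\frac{\sigma(\xi-\bar\xi)}{1+\sigma\bar\xi}$$

has average zero, and $|h|\le3\sigma\le1$.

For an independent copy $\mu'$, Hoeffding's inequality gives $\|\mu-\mu'\|_1\ge\langle\xi,\mu-\mu'\rangle\ge\sigma/2>\rho$, except with probability $e^{-\Omega(\rho^2D)}$. Outside this event, no vector finds both topics. By independence, any fixed vector finds $\mu$ with probability $e^{-\Omega(\rho^2D)}$.

In (a) and (b) we draw $Q$ independently of $\mu$. Averaging then gives a fixed $Q$.

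**(a)** Let $\ell=\mu'^{\otimes L}/\mathsf U$. By Markov's inequality and Hoeffding's lemma,

$$\mu'^{\otimes L}(\ell>1/w)\le w^{K+1}\,\mathbb E_{\mathsf U}\ell^{K+2}\le w^{K+1}e^{9L(K+2)^2\sigma^2/2}\le w^K$$

when $c_K$ is small. Let $P'$ be $\mu'^{\otimes L}$ conditioned on $\ell\le1/w$. Then $Q=(1-2w)\mathsf U+wP'$ is at most $3\mathsf U$. The foreground law is within total variation $w^{K+1}$ of

$$(1-2w)\mathsf U+w\mu^{\otimes L}+w\mu'^{\otimes L}.$$

This law is symmetric in $\mu$ and $\mu'$, so under it any estimator finds $\mu$ with probability at most $1/2+o(1)$. With $w^{-K}$ documents, the true success probability is at most $1/2+w+o(1)<2/3$.

**(b)** Let $\mathcal K$ be the convex set of probability distributions bounded by $2\mathsf U$. It has dimension $D^L-1$. Since $\mu\le2/D$, it contains

$$P_\mu=2^{-L}\mu^{\otimes L}+(1-2^{-L})\mathsf U.$$

Put $\lambda=w2^L$, draw $Q'$ uniformly from $\mathcal K$, and set $Q=(\lambda-w)\mathsf U+(1-\lambda)Q'\le2\mathsf U$.

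Given $\mu$, the law $P^{\mathsf f}=\lambda P_\mu+(1-\lambda)Q'$ is uniformly distributed on a subset of $\mathcal K$ with relative volume $(1-\lambda)^{D^L-1}\ge0.9$. Thus $(\mu,P^{\mathsf f})$ is within total variation $0.1$ of an independent pair. A list of size $\exp(o(\rho^2D))$ succeeds with probability at most $0.1+o(1)$.

**(c)** We use moment matching, as in [15]. Write $h_S(y)=\prod_{l\in S}h(y_l)$, so that $\mu^{\otimes L}/\mathsf U=\sum_{S\subseteq[L]}h_S$. Set

$$Q=\mathsf U\cdot\Big(1-w\sum_{|S|<r}h_S\Big).$$

The sum has at most $L^r$ terms, so $0\le Q\le2\mathsf U$. The mass of $Q$ is $1-w$. Moreover,

$$v:=P^{\mathsf f}/\mathsf U-1=w\sum_{|S|\ge r}h_S.$$

Take inner products with respect to the uniform laws. For an independent copy,

$$\langle v,v'\rangle=w^2\sum_{l\ge r}\binom Ll\langle h,h'\rangle^l .$$

Except with probability $e^{-\Omega(\sqrt D)}$, we have $|\langle h,h'\rangle|\le D^{-1/4}$, and then $|\langle v,v'\rangle|\le2D^{-r/8}$. In all cases $|\langle v,v'\rangle|\le2^L$. Since $r\le L\le D^{1/8}$, it follows that $\mathbb E\langle v,v'\rangle^2\le9D^{-r/4}$. For any query $q$ with $|q|\le1$,

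$$\mathbb E\langle v,q\rangle^2=\big\langle q\otimes q,\ \mathbb E[v\otimes v]\big\rangle\le\big(\mathbb E\langle v,v'\rangle^2\big)^{1/2}\le3D^{-r/8}.$$

By Markov's inequality, the answer $\mathbb E_{\mathsf U}q$ is within tolerance except with probability $3D^{-r/16}$.

Fix the algorithm's random choices, and follow its run when every query receives this answer. All the answers are valid except with probability $3D^{-r/32}$. The output of this run is independent of $\mu$, so the algorithm finds $\mu$ with probability $o(1)$. ∎
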